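\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\none}[1]{\|#1\|_1}
\newcommand{\ncut}[1]{\|#1\|_{\square}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dh}{\widehat{D}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{Opt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\est}{est}

\title{Dynamic Correlation Clustering against an Adaptive Adversary\\ without Storing the Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation clustering asks for a partition of a complete signed graph that disagrees with as few signs as possible. Known algorithms that maintain a good partition quickly under sign flips store the graph, which can take $\Omega(n^2)$ bits. Known streaming algorithms that allow deletions need only $\Ot(n)$ bits, but they compute each answer from scratch and assume that the updates do not depend on earlier answers.

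We show that small memory, fast updates and adaptive inputs are compatible. We maintain an explicit $(1.3865+\eps)$-approximate clustering with $\Ot(n)$ bits of total memory and polylogarithmic worst-case time per operation. With high probability the guarantee holds at every step of a polynomially long sequence chosen by an adaptive adversary. Both resource bounds are optimal up to polylogarithmic factors.

The result is a black-box reduction, and the ratio is inherited from any static $\Ot(n)$-time algorithm. We write the current disagreements as a sum of logarithmically many sparse differences, each recorded by a sketch that is decoded only once. From this signed sum we build, in small space, an implicit simple graph on which the static algorithm can run.

\noindent\textbf{Keywords:} Correlation Clustering, Dynamic Algorithms, Adversarially Robust Streaming, Signed Graph
\end{abstract}

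\section{Introduction}

In correlation clustering \cite{BBC04}, every pair of $n$ objects is marked as similar ($+$) or dissimilar ($-$). One seeks a partition that minimizes the number of separated positive pairs plus the number of joined negative pairs. A ratio slightly below $4/3$ was recently obtained in polynomial time \cite{AK27}. With query access to the graph, $\Ot(n)$ time suffices for ratio $1.485+\eps$ \cite{CCL25}, and for ratio $1.3865+\eps$ with the rounding of \cite{GS26}.

Shakiba \cite{Sha22} studied the problem when signs are flipped and vertices are added and deleted. That work maintains the clustering of \cite{CLM21}, uses the locality of an update to save time and working memory, and asks for improvements in both. The time question has since been answered well. Against an oblivious adversary, there are algorithms with ratio about $3$ and constant or polylogarithmic update time \cite{DMM24,BCC25}. An \emph{adaptive} adversary chooses each operation after seeing the current clustering, as a user who corrects the output does. Against such an adversary, Braverman et al.\ \cite{BDP25} obtain a constant ratio and Cao et al.\ \cite{CCL26} obtain ratio $1.485$, with at most polylogarithmic update time. All these algorithms keep a lossless representation of the graph.

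The memory question has been studied separately, in the streaming model \cite{ACG15,AW22,AKP25}. In particular, Assadi, Khanna and Putterman \cite{AKP25} match any polynomial-time ratio from a linear sketch of $\Ot(n)$ bits. Cao et al.\ \cite[Section~1.1]{CCL26} point out two obstacles to using such a sketch dynamically. Extracting a clustering takes polynomial time. Moreover, the published clusterings leak the random choices of the sketch, so sublinear memory appears to be incompatible with an adaptive adversary.

The second obstacle is real for closely related tasks. Consider an algorithm that must always name one positive edge, if there is one. An adversary can insert a random graph and then read it back by repeatedly deleting the named edge, so the algorithm needs $\Omega(n^2)$ bits (compare the discussion of spanning forests in \cite{CGS22}). Hence a small-memory algorithm cannot expose an edge sample of the current graph, or a pivot together with its neighbors.

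\subsection{Our Contribution}

We overcome both obstacles. Let $n\ge2$ bound the number of vertices present at any time, and let $T$ bound the number of operations. The notation $\Ot(\cdot)$ hides powers of $\log(nT)$ and factors that depend only on $\eps$ and on the static algorithm used.

\begin{thm}\label{thm:main}
Let $0<\eps\le 1$ and $1\le\alpha\le2$, and suppose that there is a sublinear $\alpha$-approximation (Definition~\ref{def:sub}). Then Algorithm~\ref{alg:main} supports sign flips, and additions and deletions of vertices without positive edges, with the following guarantees.
\begin{itemize}
\item It uses $\Ot(n)$ bits of memory in total. It sees each operation once and has no other access to the graph.
\item After $\Ot(n)$ preprocessing time, it takes $\Ot(1)$ worst-case time per operation. It keeps an explicit cluster label for every vertex.
\item Against any adaptive adversary, with probability at least $1-1/(nT)$, the clustering has cost at most $(\alpha+\eps)\opt(G_t)$ for all $t\le T$ simultaneously, where $G_t$ is the graph after $t$ operations. The algorithm also reports a number between this cost and $(\alpha+\eps)\opt(G_t)$.
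\end{itemize}
In particular, the ratio is $1.485+\eps$ using \cite{CCL25}, and $1.3865+\eps$ using also \cite{GS26}.
\end{thm}

Any finite ratio requires $\Omega(n\log n)$ bits, because on a disjoint union of positive cliques the output must be that partition. Theorem~\ref{thm:main} compares with the two closest results as follows.
\begin{itemize}
\item The dynamic algorithm of \cite{CCL26} stores all disagreements of its clustering, and there can be $\Theta(n^2)$ of them. We reduce the memory to $\Ot(n)$ and pay a polylogarithmic factor in the update time.
\item The sketch of \cite{AKP25} needs polynomial time per clustering and an oblivious adversary. We need polylogarithmic time and allow an adaptive adversary. Our ratio is that of sublinear-time algorithms, while theirs is that of polynomial-time algorithms.
\end{itemize}

Several ingredients come from earlier work. Representing a graph by a clustering and its disagreements, and rebuilding after a number of updates proportional to the cost, are from \cite{CCL26}. Single-use sketches \cite{BJWY22}, their binary arrangement over differences \cite{WZ21}, and exact recovery in the sparse regime \cite{BEO22} are tools of robust streaming. Gribelyuk et al.\ \cite{GLW26} showed that sketches started in mid-stream give robust estimates of $F_2$ under deletions. See \cite{GLL26,GJK26} for later work in that model, including $(k,z)$-clustering. Replacing a sketch by a simple graph is the de-sparsification idea of \cite{AKP25}.

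Our argument adds two steps. First, we take differences only between times at which the cost has the same order of magnitude. This keeps the error proportional to the \emph{current} optimum, whatever happened in between. Second, the resulting summary is a signed matrix whose entries may refer to edges deleted long ago. We de-sparsify it in $\Ot(n)$ space and in time nearly linear in the cost. The main tool for this step is a covering lemma based on $4$-cycles (Lemma~\ref{lem:cover}).

\section{Preliminaries}

Let $V=\set{1,\dots,n}$ and $\lambda=\lceil\log_2(nT)\rceil$. We use a RAM with $O(\lambda)$-bit words. \emph{With high probability} (whp) means with probability at least $1-(nT)^{-c}$, where the constant $c$ can be made as large as needed. Powers of two may have negative exponents. All stored matrix entries are dyadic rationals with $\Ot(1)$ bits.

We identify a complete signed graph with the symmetric $0/1$ matrix $G$ that has ones at the positive pairs and on the diagonal. A clustering is the $0/1$ matrix $C$ with $C_{uv}=1$ when $u$ and $v$ share a cluster. It is stored by labels, cluster sizes and member lists, and the label of a cluster is one of its members. Pairs are ordered unless stated otherwise. We write $\none{M}$ for the sum of the absolute entries of $M$, and $M\circ U$ for $M$ with the entries outside $U\subseteq V^2$ set to zero. Put
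\[
\cost(G,C)=\none{G-C},\qquad \opt(G)=\min_C\cost(G,C).
\]
This counts each disagreement twice, which does not affect ratios. Let $J$ be the all-ones matrix. For clusterings $C$ and $P$, an entrywise check gives
\begin{equation}\label{eq:linear}
\cost(G,P)=\none{C-P}+\langle G-C,\,J-2P\rangle .
\end{equation}
The \emph{cut norm} is $\ncut{M}=\max_{s,s'\in\set{\pm1}^n}s^\top Ms'$. If $s$ gives each cluster of $P$ an independent random sign, then $P=\Ex[ss^\top]$. Therefore
\begin{equation}\label{eq:cut}
|\langle M,J-2P\rangle|\le3\ncut{M}\qquad\text{for every clustering }P.
\end{equation}

\begin{defn}[Pattern and mask]
A \emph{pattern} is a set $\set{(u,v):f(u)=g(v)\ne\bot}$, stored as two maps $f,g:V\to V\cup\set{\bot}$. Equivalently, it is a union of rectangles $A_i\times B_i$ in which the $A_i$ are disjoint and the $B_i$ are disjoint. A \emph{$\Lambda$-mask} is a union of at most $\Lambda$ patterns.
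\end{defn}

There are at most $(n+1)^{2n\Lambda}$ different $\Lambda$-masks. The set $V^2$ is a pattern, and so is the transpose of a pattern.

\begin{defn}[Sublinear $\alpha$-approximation]\label{def:sub}
This is a randomized algorithm that accesses a graph $H$ on $\nu$ vertices by asking for the sign of a pair, the positive degree of a vertex, or the $j$-th positive neighbor of a vertex. It runs in time $\nu\,\mathrm{polylog}\,\nu$. With at least a constant positive probability, it returns a clustering of cost at most $\alpha\opt(H)$.
\end{defn}

Guarantees in expectation give this form by Markov's inequality and truncation, with an arbitrarily small loss in $\alpha$. The memory of such an algorithm is bounded by its time. For every fixed $\eps>0$, one exists with $\alpha=1.485+\eps$ by \cite[Corollary~3]{CCL25}, with the constant corrected as explained in \cite{CCL26}. The preprint \cite[Theorem~1.3 and Section~1.1]{GS26} combines the same LP solver with a better rounding and obtains $\alpha=1.3865+\eps$. We also use standard sparse recovery (see, e.g., \cite{CF14}).

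\begin{fact}\label{fact:sparse}
An integer vector whose length and entries are bounded by $\mathrm{poly}(nT)$ has a randomized linear sketch with $\Ot(k)$ bits, $\Ot(1)$ worst-case update time, and $\Ot(k)$ initialization and decoding time. It recovers any fixed vector with at most $k$ nonzero entries whp.
\end{fact}

\section{Proposed Method}

\paragraph{The Online Setting.}
The graph $G_0$ has no positive edge. Any other initial graph can be entered by flips. The operations are those of \cite{Sha22}: flipping the sign of a pair, and adding or deleting a vertex all of whose edges are negative. Since the graph is not stored, a flip states the new sign, as is usual for graph streams. The adversary must issue valid operations, may base them on all earlier outputs, and is computationally unbounded. Until Section~\ref{sec:vertex}, the vertex set is $V$ and all operations are flips. One operation changes the cost of any clustering, and hence the optimum, by at most $2$.

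\paragraph{Notation in Algorithms.}
Let $\eta$ be the largest power of two with $\eta\le\eps/2048$, and let $L=\lceil\log_2(T+2)\rceil$. We use four more parameters $\Lambda,\mu,\zeta,K^*$, fixed at the end of Section~\ref{sec:rebuild}. The numbers $\Lambda$, $\mu$ and $1/\zeta$ are $\Ot(1)$, and $K^*=\Ot(n)$ is a power of two with $K^*\ge\max\set{n,1/\eta}$.

Time is divided into phases. Phase $i$ starts just after operation $t_i$, with a clustering $C_i$ and a power of two $K_i$ called its \emph{scale}. We put
\[
D_i=G_{t_i}-C_i,\qquad O_i=\opt(G_{t_i}).
\]
A scale, or a phase with that scale, is \emph{small} if $K_i\le K^*$ and \emph{large} otherwise. In a large phase, $D_i$ is replaced by the following object.

\begin{defn}[Summary]
A \emph{$K$-summary} of a matrix $D$ consists of a symmetric $\Lambda$-mask $U$ and a symmetric matrix $\Dh$ with $\Ot(n)$ nonzero entries, such that:
\begin{enumerate}
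\item[(S1)] $|U|\le\mu K$ and $\none{\Dh}\le\mu K$;
\item[(S2)] any two clusterings $C,P$ with $\none{C-P}\le4K$ differ on at most $\eta K$ pairs of $\supp D\setminus U$;
\item[(S3)] $\ncut{\Dh-D}\le\zeta K$ and $\ncut{(\Dh-D)\circ U}\le\zeta K$.
\end{enumerate}
\end{defn}

Thus $U$ contains nearly all the disagreements that a good clustering could repair, and $\Dh$ estimates the cost of every clustering.

\paragraph{High-level Description of the Algorithm.}
The algorithm produces an internal \emph{difference stream} of additive updates to a matrix, whose sum at the start of phase $i$ is $D_i$. Each phase has three tasks.
\begin{enumerate}
\item \textsc{Summarize} returns $D_i$ in a small phase, and a $K_i$-summary of $D_i$ in a large phase.
\item \textsc{Rebuild} computes a clustering $C_{i+1}$ and a number $\Phi_i$ such that
\begin{equation}\label{eq:rebuild}
\cost(G_{t_i},C_{i+1})\le\Phi_i\le
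\begin{cases}\alpha O_i&\text{in a small phase,}\\ \alpha O_i+17\eta K_i&\text{in a large phase.}\end{cases}
\end{equation}
\item The nonzero entries of $C_i-C_{i+1}$ are sent to the difference stream.
\end{enumerate}

\begin{algorithm}[ht]
\caption{\textsc{RobustCorrelationClustering}}\label{alg:main}
\begin{algorithmic}[1]
\State $C_0\gets$ singletons, $K_0\gets1/\eta$, $t_0\gets0$; open the sketches of Section~\ref{sec:maintain}
\State \textbf{On each flip of $\set{u,v}$:} send the changes of $G_{uv}$ and $G_{vu}$ to the difference stream at once
\For{$i=0,1,2,\dots$} \Comment{Work is spread evenly over the steps $t_i,\dots,t_i+\eta K_i-1$}
\State $\Sigma\gets\textsc{Summarize}(K_i)$ \Comment{Section~\ref{sec:flip}}
\State $(C_{i+1},\Phi_i)\gets\textsc{Rebuild}(C_i,K_i,\Sigma)$ \Comment{Section~\ref{sec:rebuild}}
\State Send $C_i-C_{i+1}$ to the difference stream
\State $K_{i+1}\gets$ the least power of two that is at least $\max\set{1/\eta,\ K_i/2,\ \Phi_i+2\eta K_i}$
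\State $t_{i+1}\gets t_i+\eta K_i$
\EndFor
\end{algorithmic}
\end{algorithm}

If $K_i>1/\eta$, the output during phase $i$ is $C_i$, with the cost estimate $\Phi_{i-1}+6\eta K_i$. If $K_i=1/\eta$, the phase is a single time step, and the output is $C_{i+1}$ with the estimate $\Phi_i$. Each vertex keeps its last two labels with their phase numbers, so the output switches to a new clustering in constant time.

\begin{lem}\label{lem:inv}
If \eqref{eq:rebuild} holds in all phases before phase $i$, then
\begin{equation}\label{eq:inv}
\none{D_i}\le K_i,\qquad K_i\le\max\set{1/\eta,\,16\,O_i},\qquad K_{i-1}/2\le K_i\le4K_{i-1}\ \ (i\ge1).
\end{equation}
\end{lem}

In particular, every large scale is at most $16n^2$.

\paragraph{Time Complexity.}
By Theorems~\ref{thm:summary} and~\ref{thm:rebuild} below, an update to the difference stream takes $\Ot(1)$ time, and the work of phase $i$ takes $\Ot(K_i)$ time. The phase has $\eta K_i$ steps, so each step takes $\Ot(1)$ time.

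\paragraph{Space Complexity.}
The same theorems bound the memory by $\Ot(n)$. A large phase may contain far more than $n$ flips, and these are never buffered. If a procedure exceeds its time or space bound, or a large scale exceeds $16n^2$, the algorithm stops and fails. Hence the resource bounds hold with certainty.

\paragraph{Analysis.}
Both the error in \eqref{eq:rebuild} and the age of the published clustering are $O(\eta K_i)$. By Lemma~\ref{lem:inv}, this is an $O(\eta)$ fraction of the optimum whenever $K_i>1/\eta$. The remaining phases have neither additive error nor delay. This gives Theorem~\ref{thm:main}. All proofs are in the Appendix.

\subsection{Summarizing Edge Sign Flips}\label{sec:flip}

\begin{thm}\label{thm:summary}
\textsc{Summarize} can be implemented with $\Ot(n)$ memory and $\Ot(1)$ worst-case time per update of the difference stream. Against any adaptive adversary, the following holds whp for all $i$. If \eqref{eq:inv} holds in phases $0,\dots,i$, then \textsc{Summarize} returns a correct answer in phase $i$ within $\Ot(K_i)$ time.
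\end{thm}

A \emph{sketch} is initialized with fresh random bits, is \emph{opened}, receives additive updates, and is then \emph{closed} and decoded. Its output depends only on its random bits and on the sum $\Delta$ of the updates it received. It uses $\Ot(n)$ bits, $\Ot(1)$ worst-case time per update, and $\Ot(n)$ time for initialization and decoding. Call $\Delta$ \emph{$K$-bounded} if it is symmetric, has zero diagonal, has integer entries in $[-2,2]$, and has at most $2K$ nonzero entries. The next two lemmas concern a \emph{fixed} $K$-bounded $\Delta$. Partial sums of the updates may be dense.

\subsubsection{Covering a Difference}

\begin{lem}\label{lem:cover}
Let $0<\gamma\le1$ with $1/\gamma=\Ot(1)$. There are $\Lambda_0,\mu_0=\mathrm{poly}(\lambda/\gamma)$ such that, for $n\le K\le16n^2$, some sketch returns whp a symmetric $\Lambda_0$-mask $U$ with the following properties. First, $|U|\le\mu_0K$. Second, any two clusterings $C,P$ with $\none{C-P}\le4K$ differ on at most $\gamma K$ pairs of $\supp\Delta\setminus U$.
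\end{lem}

The pairs on which two clusterings differ form rectangles. If $\supp\Delta$ is dense in a large rectangle, many of its pairs lie on many $4$-cycles. Such a pair is covered by the product of the neighborhoods of two adjacent sampled vertices.

\subsubsection{Sampling a Difference}

\begin{lem}\label{lem:sample}
Let $\Lambda\ge1$ and $1/\gamma'\ge1$ be $\Ot(1)$. Let $K^*=\Ot(n)$ be a power of two that exceeds a sufficiently large constant times $n\Lambda\lambda^3/\gamma'^2$. For each power of two $K\in[K^*,16n^2]$, some sketch returns whp a symmetric matrix $\widehat\Delta$ with $\Ot(n)$ nonzero entries such that $\none{\widehat\Delta}=O(\lambda K)$ and
\[
\ncut{(\widehat\Delta-\Delta)\circ U}\le\gamma'K\qquad\text{for every symmetric $\Lambda$-mask }U .
\]
The constant in $O(\lambda K)$ does not depend on $\Lambda$, $\gamma'$ or $K^*$.
\end{lem}

The conclusions of both lemmas hold for \emph{all} clusterings or masks. They therefore remain true after the adversary has learned the decoded sketch.

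\subsubsection{Maintenance Algorithm for the Summaries}\label{sec:maintain}

\paragraph{Large Phases.}
Each large scale $K\le16n^2$ is handled separately. Its \emph{checkpoint} $0$ is time $0$, and its checkpoint $j\ge1$ is the start of the $j$-th phase of scale $K$. Let $D^{(j)}$ be the sum of the difference stream at checkpoint $j$, so $D^{(0)}=0$.

For each height $h\in\set{0,\dots,L-1}$ we keep one open sketch. It combines Lemma~\ref{lem:cover} for $\gamma=\eta/L$ with Lemma~\ref{lem:sample} for $\gamma'=\zeta/L$. Every update of the difference stream goes to all open sketches of all scales.

At checkpoint $j\ge1$, for every $h$ with $2^h\mid j$, we close the sketch of height $h$ and open a spare one that was initialized earlier. The closed sketch has received $D^{(j)}-D^{(j-2^h)}$. During the phase we decode it, store the result as $(U_h,\widehat\Delta_h)$ in place of the old one, and initialize a new spare. \textsc{Summarize} returns
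\begin{equation}\label{eq:sum}
U=\bigcup_hU_h,\qquad \Dh=\sum_h\widehat\Delta_h,
\end{equation}
where $h$ ranges over the positions of the ones in the binary expansion of $j$.

\paragraph{Small Phases.}
In a small phase $j$ we keep $D_j$ as a sorted list and also record the updates of the difference stream. These determine $D_{j+1}$, which we compute in phase $j+1$. If phase $j+1$ is large, then at its start we open a spare sparse recovery sketch of capacity $5K^*$, and during the phase we initialize another spare. We close the open one at the start of the next small phase $i$. Decoding it gives $D_i-D_{j+1}$, and hence $D_i$.

\subsection{Maintaining Clusters from a Summary}\label{sec:rebuild}

\begin{thm}\label{thm:rebuild}
Suppose that $\none{D_i}\le K_i$ and that the answer of \textsc{Summarize} is correct. Then whp \textsc{Rebuild} finds $C_{i+1}$ and $\Phi_i$ satisfying \eqref{eq:rebuild}, and enumerates the at most $4K_i$ nonzero entries of $C_i-C_{i+1}$. It uses $\Ot(K_i)$ time and $\Ot(n)$ memory.
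\end{thm}

In a small phase, we use a reduction rule of the kind found in kernels for cluster editing (e.g., \cite{CC12}). It leaves at most $2K_i$ vertices, and we run the static algorithm on them.

In a large phase, the static algorithm cannot run on $C_i+\Dh$, since this matrix has large entries of both signs. We instead fit a simple graph to the summary inside $U$. We use the boosting argument known from weak regularity and dense model theorems \cite{FK99,TTV09}, which needs a fast way to find a violated cut. Semidefinite programming finds such cuts with a better guarantee \cite{AN06}. The following weak version suffices and has a short near-linear-time proof, whose trace potential is in the spirit of \cite{OSV12}.

\begin{lem}\label{lem:oracle}
Let $0<\kappa\le1$ with $1/\kappa=\Ot(1)$. There is $\beta_0=1/\mathrm{poly}(\lambda/\kappa)$, depending only on $\kappa$ and $\lambda$, with the following property. Given a symmetric matrix $R$ with $\Ot(n)$ nonzero entries and $\none R\le1/4$, one can compute $s,s'\in\set{\pm1}^n$ in $\Ot(n)$ time such that, if $\ncut R\ge\kappa$, then whp $s^\top Rs'\ge\beta_0$.
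\end{lem}

\begin{lem}\label{lem:model}
Let $K$ be a large scale, $G$ a graph, $C$ a clustering, and $D=G-C$ with $\none D\le K$. From $C$ and a $K$-summary $(U,\Dh)$ of $D$, one can build in $\Ot(K)$ time and $\Ot(n)$ memory a representation of a graph $H$ such that whp
\[
\ncut{H-(C+D\circ U)}\le\eta K .
\]
The representation answers each query of Definition~\ref{def:sub} in $\Ot(K/n)$ time.
\end{lem}

The $\Ot(n)$ queries of the static algorithm thus take $\Ot(K)$ time in total, which one phase can afford. \textsc{Rebuild} runs that algorithm $O(\lambda)$ times on $H$ and uses $\Dh$ to select the best answer.

\paragraph{Choice of Parameters.}
The parameters are fixed in the following order, so that no choice is circular.
\begin{enumerate}
\item Lemma~\ref{lem:cover} with $\gamma=\eta/L$ gives $\Lambda_0$ and $\mu_0$. Put $\Lambda=L\Lambda_0$.
\item Let $\mu\ge1$ be the least power of two such that $\mu\ge L\mu_0$ and $\mu K$ is at least $L$ times the bound $O(\lambda K)$ of Lemma~\ref{lem:sample}.
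\item Lemma~\ref{lem:oracle} with $\kappa=\eta/(32\mu)$ gives $\beta_0$. Let $\beta$ be the largest power of two with $\beta\le\min\set{8\mu\beta_0,\eta/4}$, and put $\zeta=\beta/4$.
\item Let $K^*$ be the least power of two above a sufficiently large constant times $n\Lambda\mu\lambda^3L^2/\zeta^2$.
\end{enumerate}

\subsection{Adding and Removing Vertices}\label{sec:vertex}

We treat $V$ as a set of slots, and an unused slot as a vertex without positive edges. A search tree maps vertex names to slots. Adding or deleting a vertex without positive edges takes or releases a slot and leaves the matrix $G$ unchanged. Restricting a clustering to the used slots does not increase its cost, and adding unused slots as singletons costs nothing. Hence the optimum is the same with and without the unused slots, and the restricted output keeps its guarantees. A vertex with positive edges is added or removed by flipping those edges one at a time.

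\section{Conclusion and Future Research Directions}

Any ratio that is achievable statically in $\Ot(n)$ time can be maintained, up to $\eps$, against an adaptive adversary with $\Ot(n)$ memory and polylogarithmic worst-case update time. We have not tried to optimize the powers of the logarithm, and they are large. Our proof needs the open sketches to stay secret, and we do not know whether a deterministic algorithm can achieve a constant ratio with $\Ot(n)$ memory. The proof also needs each flip to state its new sign. Removing this requirement, and treating weighted graphs, are left open.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
The claims hold for $i=0$. Assume that they and \eqref{eq:rebuild} hold for $i$. Phase $i$ has $\eta K_i$ steps, so
\[
\none{D_{i+1}}\le\Phi_i+2\eta K_i\le K_{i+1}\qquad\text{and}\qquad O_i\le O_{i+1}+2\eta K_i .
\]
Since $O_i\le K_i$, we have $\Phi_i+2\eta K_i\le2O_i+19\eta K_i\le4K_i$. Hence $K_i/2\le K_{i+1}\le4K_i$.

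Now suppose that $K_{i+1}>1/\eta$. If $K_{i+1}=K_i/2$, then $K_{i+1}\le8O_i\le8O_{i+1}+32\eta K_{i+1}$. Otherwise $K_{i+1}\ge K_i$, and the minimality of $K_{i+1}$ gives
\[
K_{i+1}<2(\Phi_i+2\eta K_i)\le4O_{i+1}+46\eta K_{i+1}.
\]
In both cases $K_{i+1}\le16\,O_{i+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Regard $\Gamma=\supp\Delta$ as an undirected graph with degrees $d(u)$, so $\sum_ud(u)\le2K$. Put $\xi=\gamma/64$. Let $\mathcal R$ be the set of pairs $(a,b)$ of powers of two with $a,b\ge K/n$ and $ab\le16K/\xi^2$. Since $n\le K\le16n^2$, this set is nonempty and has $O(\log^2(n/\xi))$ elements.

\emph{One trial.} Choose $(a,b)\in\mathcal R$ uniformly. Put each vertex into $X$ with probability $1/(4a)$ and into $Y$ with probability $1/(4b)$, all independently. These choices are made and stored at initialization. Define
\[
X'=\set{x\in X:d(x)\le b},\qquad Y'=\set{y\in Y:d(y)\le a}.
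\]
Let $g(v)$ be the neighbor of $v$ in $X'$ if there is exactly one, and $\bot$ otherwise. Define $g'(u)$ in the same way from $Y'$. Put $f(u)=g(g'(u))$, where $g(\bot)=\bot$. The trial returns the pattern $M$ given by $f$ and $g$.

\emph{Computing $M$.} By symmetry, the rows of $\Delta$ indexed by $X\cup Y$ determine $f$ and $g$. Given $(a,b)$, the number of nonzero entries in these rows is a sum of independent terms in $[0,n]$. Its mean is at most $2K\left(\frac1{4a}+\frac1{4b}\right)\le n$, so by the Chernoff bound it is $O(n\lambda)$ whp. Fact~\ref{fact:sparse} recovers these rows, and $M$ is then computed in $\Ot(n)$ time.

\emph{The size of $M$.} At most $\sum_{x\in X'}d(x)$ vertices $y$ have $g(y)\ne\bot$. This is a sum of independent terms in $[0,b]$ with mean at most $K/(2a)$, so it is $O(K/a+b\lambda)$ whp. As $Y$ is independent of $X$, whp only $O(K/(ab)+\lambda)$ of these vertices lie in $Y$. If $(u,v)\in M$, then $y=g'(u)\in Y'$ is such a vertex, $u$ is one of its at most $a$ neighbors, and $v$ is one of the at most $b$ neighbors of $g(y)$. Hence whp
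\[
|M|=O(K+ab\lambda)=O(K\lambda/\xi^2).
\]

\emph{The mask.} Let $\theta=\xi^5/(2048|\mathcal R|)$ and
\[
\Gamma_0=\set{e\in\Gamma:\Pr[e\in M]<\theta}.
\]
The set $\Gamma_0$ is not random. Run $O(\lambda/\theta)$ independent trials, and let $U$ be the union of their patterns and the transposes of these. This gives the required $\Lambda_0$ and $\mu_0$, and whp $\Gamma\setminus U\subseteq\Gamma_0$. We claim that
\begin{equation}\label{eq:claim}
|\Gamma_0\cap Q|\le8\xi K\qquad\text{for every pattern $Q$ with }|Q|\le4K .
\end{equation}

The claim implies the lemma. Indeed, regard $C$ and $P$ as sets of pairs, and color the clusters of $C$ red or blue at random. The pairs $(u,v)\in P$ with $u$ red and $v$ blue form a pattern inside $P\setminus C$. It contains each pair of $P\setminus C$ with probability $1/4$. Thus $|\Gamma_0\cap(P\setminus C)|\le32\xi K$. The same holds for $C\setminus P$, and $64\xi=\gamma$.

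\emph{Proof of \eqref{eq:claim}.} Write $Q=\bigcup_iA_i\times B_i$, and discard pairs of $\Gamma_0\cap Q$ in three steps.
\begin{enumerate}
\item Discard all rectangles with a side smaller than $\xi K/n$. Their total area is at most $(\xi K/n)\cdot2n=2\xi K$.
\item Discard $(u,v)\in A_i\times B_i$ if $d(u)>|B_i|/\xi$ or $d(v)>|A_i|/\xi$. A row of the first kind contains $|B_i|<\xi d(u)$ pairs of $Q$, and similarly for columns. So this step discards at most $4\xi K$ pairs.
\item Discard all rectangles in which at most $(\xi/2)|A_i||B_i|$ pairs remain. This discards at most $2\xi K$ pairs.
\end{enumerate}
If \eqref{eq:claim} fails, some rectangle $A\times B$ survives. Let $Z\subseteq\Gamma_0$ be its remaining pairs, so $|Z|>(\xi/2)|A||B|$. Let $a$ and $b$ be the least powers of two with $a\ge|A|/\xi$ and $b\ge|B|/\xi$. Then $a,b\ge K/n$ and $ab\le4|A||B|/\xi^2\le16K/\xi^2$, so $(a,b)\in\mathcal R$. Every $(u,v)\in Z$ has $d(u)\le b$ and $d(v)\le a$.

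Call $(u,v,x,y)$ a \emph{cycle} if $(u,v),(u,y),(x,y),(x,v)\in Z$, where $x=u$ and $y=v$ are allowed. Two applications of the Cauchy--Schwarz inequality show that there are at least $|Z|^4/(|A||B|)^2$ cycles. Condition on the trial choosing $(a,b)$. For a given cycle, consider the event that $y$ is the only neighbor of $u$ in $Y$, and that $x$ is the only vertex of $X$ adjacent to $y$ or to $v$. Its probability is at least
\[
\frac1{4b}\Bigl(1-\frac b{4b}\Bigr)\cdot\frac1{4a}\Bigl(1-\frac{2a}{4a}\Bigr)\ge\frac1{64ab}.
\]
On this event $x\in X'$, $y\in Y'$ and $f(u)=g(y)=x=g(v)$, so $(u,v)\in M$. For a fixed $(u,v)$, the events of different cycles are disjoint. Therefore
\[
\sum_{e\in Z}\Pr[e\in M]\ \ge\ \frac1{|\mathcal R|}\cdot\frac{|Z|^4}{(|A||B|)^2}\cdot\frac{\xi^2}{256|A||B|}\ \ge\ \theta|Z| .
\]
This contradicts $\emptyset\ne Z\subseteq\Gamma_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
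Let $q=K/K^*$, and arrange $K$ cells in $K^*$ groups of $q$ cells. Map $V^2$ to the cells by a $k$-wise independent hash function with $k=\Theta(\lambda)$, given by a random polynomial over a field of characteristic two. A cell receives $k$ or more pairs of $\supp\Delta$ with probability at most $\binom{2K}kK^{-k}\le2^k/k!$. So whp no cell does. Fix a hash function with this property.

At initialization we also choose and store one uniform cell in each group, independently. Let $\Delta'$ equal $q\Delta$ on the pairs mapped to chosen cells, and zero elsewhere. It has at most $kK^*=\Ot(n)$ nonzero entries, so Fact~\ref{fact:sparse} recovers it. Also $\none{\Delta'}\le2kK$.

Fix a matrix $F$ with entries in $[-1,1]$. Then $\langle\Delta',F\rangle$ has mean $\langle\Delta,F\rangle$ and is a sum of $K^*$ independent terms in $[-2kq,2kq]$. Hoeffding's inequality gives
\[
\Pr\bigl[|\langle\Delta'-\Delta,F\rangle|>\gamma'K\bigr]\le2\exp\bigl(-\gamma'^2K^*/(8k^2)\bigr).
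\]
There are at most $4^n(n+1)^{2n\Lambda}$ matrices $F=(ss'^\top)\circ U$ with sign vectors $s,s'$ and a $\Lambda$-mask $U$. By the choice of $K^*$ and a union bound, whp $\ncut{(\Delta'-\Delta)\circ U}\le\gamma'K$ for all $\Lambda$-masks $U$. Return $\widehat\Delta=(\Delta'+\Delta'^\top)/2$. Transposition preserves the cut norm, so the bound holds for $\widehat\Delta$ when $U$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:summary}]
\emph{Resources.} At any time there are $O(L\log n)$ open, spare or decoded sketches, and $O(1)$ lists of length $O(K^*)$. This gives the bounds on memory and update time. A large phase initializes and decodes $O(L)$ sketches, which takes $\Ot(n)\le\Ot(K_i)$ time. A phase $i$ that follows a small phase sorts $O(K_{i-1})=O(K_i)$ entries. A small phase that follows a large one has $K_i=K^*$ by \eqref{eq:inv}, so it can afford the sparse recovery.

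\emph{Adaptivity.} Number the sketches in order of creation, and give each its own string of random bits. Fix a number $m$, and fix all random bits of the algorithm and the adversary except those of sketch $m$. Until sketch $m$ is closed, its contents affect no output and no decision of the algorithm. Thus the fixed bits determine whether and when it is opened and closed, and they determine the matrix $\Delta$ that it receives. They also determine whether \eqref{eq:inv} has held up to and including the phase at whose start it is closed.

Suppose that \eqref{eq:inv} has held. If the sketch belongs to a large scale $K$, then $\Delta=D^{(j)}-D^{(j-2^h)}$. Both terms have entries in $\set{0,\pm1}$ and at most $K$ nonzero entries, so $\Delta$ is a fixed $K$-bounded matrix. If it is a sparse recovery sketch between two small phases, then $\Delta=D_i-D_{j+1}$ is a fixed matrix with at most $K^*+4K^*$ nonzero entries. In either case Lemmas~\ref{lem:cover} and~\ref{lem:sample}, or Fact~\ref{fact:sparse}, show that sketch $m$ succeeds whp. We take a union bound over the $\Ot(T)$ sketches.

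\emph{Correctness.} The answer in a small phase is exact. Consider checkpoint $j$ of a large scale $K$. The last closed sketch of height $h$ has received
\[
\Delta_h=D^{(j_h)}-D^{(j_h-2^h)},\qquad j_h=2^h\lfloor j/2^h\rfloor .
\]
Over the ones in the binary expansion of $j$, these matrices telescope to $D^{(j)}$. There are at most $L$ of them, so $U$ in \eqref{eq:sum} is a symmetric $\Lambda$-mask and (S1) holds. Since
\[
\supp D^{(j)}\setminus U\subseteq\bigcup_h(\supp\Delta_h\setminus U_h),
\]
Lemma~\ref{lem:cover} gives (S2). Applying Lemma~\ref{lem:sample} to each $\Delta_h$ with the masks $V^2$ and $U$, and summing, gives (S3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
We may assume $\ncut R\ge\kappa$, since otherwise any output within the time bound is acceptable. Ignore zero rows and columns. Let $d_u$ be the least power of four with $d_u\ge\sum_v|R_{uv}|$. Then $\sum_ud_u\le1$, and the matrix $N_{uv}=R_{uv}/\sqrt{d_ud_v}$ has operator norm at most $1$. Its entries are dyadic, so the matrix-vector products below can be computed exactly with $\Ot(1)$-bit numbers.

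For a set $S$, let $N_S$ and $R_S$ be obtained by zeroing the rows and columns outside $S$. Put $k=\lceil\log_2n\rceil$ and $\tau=\tr N_S^{2k}$. Suppose that $\sum_{u\notin S}d_u\le\kappa/4$. Then $\ncut{R_S}\ge\kappa/2$. Multiplying the coordinates of the maximizing sign vectors by $\sqrt{d_u}$ gives vectors of length at most $1$, so $N_S$ has operator norm at least $\kappa/2$. Hence
\begin{equation}\label{eq:trace}
(\kappa/2)^{2k}\le\tau\le n .
\end{equation}

\emph{Removing heavy coordinates.} Let $r=1+\lceil128\kappa^{-2}(\ln n+2k\ln(2/\kappa))\rceil$ and $\rho=4r/\kappa$. Start with all coordinates in $S$. In each round, consider the probability vector $\pi_u=(N_S^{2k})_{uu}/\tau$. Its numerator is the squared length of row $u$ of $N_S^k$. Average $(N_S^kw)_u^2$ over $O(\lambda)$ random sign vectors $w$, and normalize. By the Johnson--Lindenstrauss lemma for sign vectors \cite{Ach03}, whp this gives a probability vector $\tilde\pi$ with $\pi_u/2\le\tilde\pi_u\le2\pi_u$ for all $u$. Let
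\[
F=\set{u\in S:\tilde\pi_u>\rho d_u},\qquad\text{so that}\qquad\sum_{u\in F}d_u\le1/\rho .
\]
If $\tilde\pi(F)\ge\kappa^2/64$, remove $F$ from $S$ and start a new round. Otherwise stop.

Let $(v_j)$ be an orthonormal eigenbasis of the principal submatrix on $S\setminus F$, padded with zeros. By the convexity of $x^{2k}$, a removal gives
\[
\tr N_{S\setminus F}^{2k}=\sum_j(v_j^\top N_Sv_j)^{2k}\le\sum_jv_j^\top N_S^{2k}v_j=(1-\pi(F))\tau\le(1-\kappa^2/128)\tau .
\]
After $r$ removals the removed weight would be at most $r/\rho=\kappa/4$, while the trace would be less than $(\kappa/2)^{2k}$. This contradicts \eqref{eq:trace}. So the process stops within $r$ rounds. At that point \eqref{eq:trace} holds, $\pi(F)\le\kappa^2/32$, and $\pi_u\le2\rho d_u$ for $u\notin F$.

\emph{Rounding.} For a fresh random sign vector $w$, let $z=N_S^kw/\sqrt\tau$, and let $z'$ be $z$ with the coordinates in $F$ set to zero. The power mean inequality and \eqref{eq:trace} give
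\[
\Ex\|N_Sz\|_2^2=\tr N_S^{2k+2}/\tau\ge(\tau/n)^{1/k}\ge\kappa^2/8 .
\]
Also $\Ex\|z-z'\|_2^2=\pi(F)\le\kappa^2/32$. The triangle inequality in $L^2$ yields $\Ex\|Nz'\|_2^2\ge\Ex\|N_Sz'\|_2^2\ge\kappa^2/32$. Every fixed matrix $A$ satisfies $\Ex\|Aw\|_2^4\le3(\Ex\|Aw\|_2^2)^2$. So, by the Paley--Zygmund inequality, $\|Nz'\|_2^2\ge\kappa^2/64$ with probability at least $1/12$.

Let $y_u=z'_u/\sqrt{d_u}$. This is a weighted sum of independent signs with variance at most $2\rho$, so whp $\|y\|_\infty^2=O(\rho\lambda)$. Since $|(Ry)_u|\le d_u\|y\|_\infty$, we have
\[
\|Nz'\|_2^2=\sum_u(Ry)_u^2/d_u\le\|y\|_\infty\none{Ry}.
\]
Let $s$ be the sign vector of $Ry$ and $s'$ the sign vector of $Rs$. Computing them does not require $\tau$. With constant probability,
\[
s^\top Rs'=\none{Rs}\ge\frac{s^\top Ry}{\|y\|_\infty}=\frac{\none{Ry}}{\|y\|_\infty}\ge\frac{\|Nz'\|_2^2}{\|y\|_\infty^2}=\Omega\Bigl(\frac{\kappa^2}{\rho\lambda}\Bigr).
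\]
We return the best of $O(\lambda)$ independent roundings. In total we use $\Ot(1)$ sparse matrix-vector products.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
\emph{Enumerating $U$.} For each pattern $(f,g)$ of $U$, sort the columns by $(g(v),v)$ and list the nonempty rows in order. Then we can test membership in $U$, and find the first element of $U$ after any given pair in lexicographic order, in $\Ot(1)$ time. So a pass over $U$ takes $\Ot(K)$ time.

Let $q=K/K^*\le K/n$. Cut the sorted list of pairs $(u,v)\in U$ with $u<v$ into consecutive \emph{pieces} of $q$ pairs, where the last piece may be shorter. There are at most $\mu K^*+1=\Ot(n)$ pieces. We store the first pair of each, so the piece of any pair can be found by binary search.

We use the following bound twice. Suppose that each piece, of size $q_p$, is given an independent random matrix $X_p$ with $\none{X_p}\le2q_p$, and let $X=\sum_pX_p$. Then $\sum_p(4q_p)^2\le8q\mu K$. Hoeffding's inequality and a union bound over the sign vectors give
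\begin{equation}\label{eq:pieces}
\Pr\bigl[\ncut{X-\Ex X}>\zeta K\bigr]\le2\cdot4^n\exp\bigl(-\zeta^2K^*/(4\mu)\bigr).
\end{equation}
By the choice of $K^*$, whp this event does not occur.

\emph{A fractional graph.} Let $\mathcal B$ be the box of matrices $W$ that vanish on the diagonal and outside $U$, and for which $C+W$ has entries in $[0,1]$. It contains $0$ and $D_U=D\circ U$. Let $\Pi$ clip each entry to this box. Start with $W=0$ and repeat the following steps.
\begin{enumerate}
\item In each piece choose a uniform pair $(u,v)$, and set $\widetilde W_{uv}=\widetilde W_{vu}=q_pW_{uv}$. All other entries of $\widetilde W$ are zero. Then $\none{\widetilde W}\le\mu K$, and by \eqref{eq:pieces} whp $\ncut{\widetilde W-W}\le\zeta K$.
\item Let $R=\Dh\circ U-\widetilde W$. Apply Lemma~\ref{lem:oracle} to $R/(8\mu K)$ with $\kappa=\eta/(32\mu)$, obtaining $s,s'$.
\item If $s^\top Rs'<\beta K$, stop. Otherwise replace $W$ by $\Pi(W+\sigma F)$, where $\sigma=\beta/(2\mu)$ and $F=\frac12(ss'^\top+s's^\top)\circ U$.
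\end{enumerate}
The matrix $W$ stays symmetric. By (S3), $\ncut{R-(D_U-W)}\le2\zeta K=\beta K/2$. In a round that does not stop, it follows that
\[
\langle D_U-W,F\rangle=s^\top(D_U-W)s'\ge\beta K/2 .
\]
Moreover $\langle F,F\rangle\le\mu K$, and clipping moves no entry further from $D_U$. So the squared Frobenius distance from $W$ to $D_U$ drops by at least $\sigma\beta K-\sigma^2\mu K=\beta^2K/(4\mu)$. It is initially at most $K$, so there are at most $4\mu/\beta^2=\Ot(1)$ such rounds. When the process stops, Lemma~\ref{lem:oracle} shows that whp $\ncut R<\eta K/4$. Hence
\[
\ncut{D_U-W}\le\eta K/4+2\zeta K .
\]
We never store $W$. We store only the sign vectors of each round, and compute an entry of $W$ in $\Ot(1)$ time by replaying its updates. Each round needs one pass over $U$ and $\Ot(n)$ memory.

\emph{A simple graph.} The entries of $W$ are multiples of $\sigma$. For each piece, draw and store an independent uniform threshold in $\set{\sigma,2\sigma,\dots,1}$. For $(u,v)$ in the piece, let $H_{uv}=H_{vu}$ be $1$ if $(C+W)_{uv}$ is at least the threshold, and $0$ otherwise. Elsewhere let $H=C$. Then $H$ is a graph, $\Ex[H-C]=W$, and \eqref{eq:pieces} applies to $X=H-C$. So whp
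\[
\ncut{H-C-D_U}\le\eta K/4+3\zeta K\le\eta K .
\]

\emph{Queries.} An entry of $H$ is computed in $\Ot(1)$ time. In one more pass over $U$, store every $q$-th pair together with the sum of the entries of $H-C$ up to that pair. This takes $\Ot(n)$ memory. Since $H-C$ vanishes outside $U$, any lexicographic prefix sum of $H-C$ can now be found in $\Ot(q)$ time, by scanning from the preceding stored pair. The count $\sum_{v'\le v}H_{uv'}$ is the difference of two such prefix sums plus $\sum_{v'\le v}C_{uv'}$. The last term is a rank in the sorted cluster of $u$. After discounting the diagonal, these counts give degrees, and a binary search over $v$ gives the $j$-th neighbor. Each query takes $\Ot(q)\le\Ot(K/n)$ time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rebuild}]
Write $G,C,D,K$ for $G_{t_i},C_i,D_i,K_i$, and write $C',\Phi$ for the output.

\emph{Small phases.} For a cluster $A$ of $C$, let $\delta(A)$ be the number of unordered pairs that meet $A$ and on which $C$ disagrees with $G$. Call $A$ \emph{safe} if $|A|>2\delta(A)$. Suppose that a safe $A$ is not a cluster of a clustering $P$. Then $P$ either splits $A$ or has a cluster that strictly contains it. So $P$ differs from $C$ on at least $|A|-1$ unordered pairs meeting $A$. It disagrees with $G$ on at least $|A|-1-\delta(A)\ge\delta(A)$ of these. Hence making $A$ a cluster of its own does not increase the cost of $P$. Doing this for each safe cluster in turn shows that some optimal clustering contains all of them.

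Let $S$ be the union of the other clusters of $C$. Then $|S|\le2\sum_A\delta(A)\le2K$. Also $\opt(G)=z+\opt(G[S])$, where $z$ is the number of nonzero entries of $D$ outside $S^2$. Clusters not touched by $D$ are safe, so $S$ and $z$ are found in $\Ot(K)$ time. After sorting, and storing all prefix sums of $D$ on $S^2$, we can answer queries to $G[S]$ in $\Ot(1)$ time as in the previous proof.

Run the static algorithm $O(\lambda)$ times on $G[S]$, and evaluate each answer $P$ exactly by \eqref{eq:linear}. The distance between two clusterings is computed from the sizes of their clusters and of the nonempty intersections. Let $C'$ be the best answer together with the safe clusters, and let $\Phi$ be its cost. Then whp $\Phi\le z+\alpha\opt(G[S])\le\alpha\opt(G)$. Only the labels in $S$ change. The time and the additional memory are $\Ot(K)$, and $K\le K^*=\Ot(n)$.

\emph{Large phases.} Build $H$ by Lemma~\ref{lem:model}. Let $G_U=C+D\circ U$, which is a graph, and let $z=|\supp D\setminus U|$. By \eqref{eq:linear} and \eqref{eq:cut}, every clustering $P$ satisfies $|\cost(H,P)-\cost(G_U,P)|\le3\eta K$.

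The graphs $G$ and $G_U$ differ exactly on $\supp D\setminus U$, where $G_U$ equals $C$. Such a pair contributes $+1$ to $\cost(G,P)-\cost(G_U,P)$ if $P$ and $C$ agree on it, and $-1$ otherwise. Together with (S2), this gives
\begin{equation}\label{eq:transfer}
|\cost(G,P)-z-\cost(H,P)|\le5\eta K\qquad\text{whenever }\none{C-P}\le4K .
\end{equation}
An optimal clustering $P^*$ of $G$ has $\none{C-P^*}\le2K$. Hence $\opt(H)\le\opt(G)-z+5\eta K$.

Run the static algorithm $O(\lambda)$ times on $H$. Whp some answer $P$ has $\cost(H,P)\le\alpha\opt(H)$. Applying \eqref{eq:transfer} to $C$ gives $\cost(H,C)\le(1+5\eta)K$, and so
\[
\none{C-P}\le\cost(H,C)+\cost(H,P)\le3(1+5\eta)K\le4K .
\]
Thus \eqref{eq:transfer} applies to $P$ as well. Since $z\ge0$ and $1\le\alpha\le2$,
\[
\cost(G,P)\le z+\alpha\bigl(\opt(G)-z+5\eta K\bigr)+5\eta K\le\alpha\opt(G)+15\eta K .
\]
For each answer $P'$, compute $\est(P')=\none{C-P'}+\langle\Dh,J-2P'\rangle$ in $\Ot(n)$ time. By \eqref{eq:linear}, \eqref{eq:cut} and (S3), this is within $3\zeta K\le\eta K$ of $\cost(G,P')$. Let $C'$ be an answer with the least estimate, and put $\Phi=\est(C')+\eta K$. Then
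\[
\cost(G,C')\le\Phi\le\est(P)+\eta K\le\alpha\opt(G)+17\eta K .
\]
By Lemma~\ref{lem:model}, the time is $\Ot(K)$ and the memory is $\Ot(n)$.

\emph{Enumerating the change.} In both cases $\none{C-C'}\le K+\Phi\le4K$. Group the vertices of each cluster of $C$ by their label in $C'$, and emit one at a time all pairs that join different groups. Then exchange the roles of $C$ and $C'$. In a small phase, do this only within $S$. This takes $\Ot(K)$ time and $\Ot(n)$ memory.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The resource bounds were shown in Section~3, and vertex operations were handled in Section~\ref{sec:vertex}. The input of each call of \textsc{Rebuild} is fixed before the call draws its fresh random bits, so Theorem~\ref{thm:rebuild} applies conditionally on the past. There are at most $T+1$ phases. By Lemma~\ref{lem:inv}, Theorems~\ref{thm:summary} and~\ref{thm:rebuild}, induction and a union bound, \eqref{eq:rebuild} and \eqref{eq:inv} hold in all phases with probability at least $1-1/(nT)$. Assume that they do, and let $t_i\le t<t_{i+1}$.

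If $K_i=1/\eta$, then $t=t_i$ and the phase is small. So $\cost(G_t,C_{i+1})\le\Phi_i\le\alpha\opt(G_t)$.

Otherwise $i\ge1$ and $t-t_{i-1}\le\eta K_{i-1}+\eta K_i\le3\eta K_i$. All costs therefore change by at most $6\eta K_i$ between times $t_{i-1}$ and $t$, and
\[
\cost(G_t,C_i)\le\Phi_{i-1}+6\eta K_i\le\alpha O_{i-1}+40\eta K_i\le\alpha\opt(G_t)+52\eta K_i .
\]
Finally, $K_i\le16\,O_i\le16\opt(G_t)+32\eta K_i$, which gives $K_i\le32\opt(G_t)$. Since $52\cdot32\,\eta\le\eps$, both the cost and the reported estimate are at most $(\alpha+\eps)\opt(G_t)$.
\end{proof}

\end{document}
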